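\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Limits of memory retrieval in open quantum modern Hopfield networks\\
under a strong transverse field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the mean-field theory of the open quantum modern Hopfield network, a
transverse field $\Omega$ limits the stationary overlap with a memory to
$1/(1+8\Omega^2)$. We study how far the choice of energy function can improve
on this, using the exact master equation of $N$ qubits. First, for every order
$x\ge2$, we add to the Hebbian energy a pattern-independent quadratic term that
involves a small fraction of auxiliary neurons. At polynomially small
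temperature, and for suitably initialized cues whose errors are independent of
the patterns, the network then retrieves any one of $\Omega_{\rm order}
(N^{x-1}/\log N)$ random patterns with overlap close to one, for polynomially
long times, in fields up to order $\sqrt N/\log N$. Second, once $\Omega$
exceeds a constant, no energy function and no temperature can make the
retrieval error smaller than $\frac14e^{-CN/\Omega}$ for all quantum cues of a
given overlap. Third, interactions of order $O(\Omega^2)$ achieve error
$e^{-cN/\Omega}$ at low temperature for $1\le\Omega\le c\sqrt N$. Between a
large constant and $c\sqrt N$, the optimal worst-case error exponent is
therefore $\Theta(N/\Omega)$.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory restores a stored pattern from a corrupted cue. The
Hopfield network does so by lowering a quadratic energy~\cite{Hopfield}. Modern
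Hopfield networks treat the energy as a design choice: with interactions of
order $x$, a network of $N$ neurons stores of order $N^{x-1}/\log N$ random
patterns without error~\cite{KH}, and an exponential energy stores
exponentially many~\cite{Demircigil}.

Rotondo \emph{et al.} wrote the thermal dynamics of the Hopfield network as a
quantum master equation and added a transverse field $\Omega$~\cite{Rotondo}.
Kimura and Kato extended this model to order $x$ and obtained its one-pattern
phase diagram~\cite{KK}, leaving the storage capacity open. In their equations
the stationary overlap is at most $1/(1+8\Omega^2)$, whatever the order and the
temperature. Mean-field equations of this kind are exact when the number of
patterns and the other parameters are fixed as $N\to\infty$~\cite{Fiorelli}.
B\"odeker, Fiorelli and M\"uller optimized over pairwise couplings within an
approximate theory, and found that the capacity vanishes above a critical field
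independent of $N$~\cite{Bodeker}. Quantum fluctuations can stabilize patterns
in a vector Hopfield Hamiltonian~\cite{Barney}, but that is a different model.

It is natural to ask whether the freedom in the energy function, which raises
the classical capacity so much, can also buy resistance to the field. We keep
the master equation of Ref.~\cite{KK}, vary the classical energy and the
temperature, and prove three results.

Theorem~\ref{thm:capacity} adds weak global inhibition, carried by a small
fraction of auxiliary neurons, to the Hebbian energy of any order $x\ge2$. At
polynomially small temperature, the network retrieves from cues with
pattern-independent errors at a load of order $N^{x-1}/\log N$ and in a field of
order $\sqrt N/\log N$. To our knowledge, retrieval in this family of models had
not been shown for any field that diverges with $N$.
Theorem~\ref{thm:lower} applies to every energy and temperature. For large
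$\Omega$, some quantum cue is reversed with probability at least
$\frac14e^{-CN/\Omega}$. Theorem~\ref{thm:optimal} gives low-temperature
networks that match this exponent, up to a constant factor, for
$\Omega\le c\sqrt N$.

Both constructions use the quantum Zeno effect~\cite{MS}: the jumps of one
neuron measure the others. Such a contribution to the transverse damping already
appears in Ref.~\cite{Bodeker}. Protection by monitored parity
checks~\cite{PazSilva}, by monitored constraints~\cite{Stannigel} and by random
pulses~\cite{VK} is also known, and constraints on the total activity are
familiar in classical networks~\cite{AGS}. Here the measuring neurons are
themselves driven by the strong field, relax at rate at most one, and act back
on the memory through a common energy. The closest lower bound that we know
concerns global decoders of stabilizer codes under stochastic Pauli
noise~\cite{Shtanko}. In our setting the noise is coherent, and the evolution
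between jumps can reflect or absorb the amplitude that causes an error. We
control it by complex analysis, which has also been used to bound the
performance of pulse sequences~\cite{KEV}.

Section~\ref{sec:model} defines the model and gives two elementary tools.
Section~\ref{sec:results} states and proves the three theorems.
Section~\ref{sec:conclusion} lists what remains open.

\section{Open Quantum Hopfield network with a general energy}
\label{sec:model}

\subsection{Discrete modern Hopfield network}

Of the $N$ neurons, $n$ are memory neurons and the others are auxiliary. We
always have $N\le2n$. An energy is any function $E:\{\pm1\}^N\to\mathbb R$, and
its order is its degree as a polynomial. The local field on neuron $k$ is
\begin{equation}
h_k=\tfrac12\big[E(\sigma_k=-1)-E(\sigma_k=+1)\big].
\end{equation}
For patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^n$, the Hebbian energy of order $x$
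and its local fields are
\begin{align}
E_x&=-\frac1{xn^{x-1}}\sum_{\mu=1}^p
 \Big(\sum_{j\le n}\xi_j^\mu\sigma_j\Big)^x,\\
h_j^{\rm H}&=\frac1{n^{x-1}}\sum_{\mu=1}^p\xi_j^\mu\,
 f\Big(\sum_{i\le n,\,i\ne j}\xi_i^\mu\sigma_i\Big),\label{eq:hebb}
\end{align}
where $f(a)=[(a+1)^x-(a-1)^x]/(2x)$. Reference~\cite{KK} keeps the leading term
$f(a)=a^{x-1}$. Our proofs cover both choices, since they use only
$f(a)\ge a^{x-1}$ for $a>0$ and $|f(a)|\le(|a|+1)^{x-1}$.

\subsection{Open quantum dynamics}

As in Refs.~\cite{Rotondo,KK}, observables evolve under
\begin{align}
\mathcal LO&=i[H,O]+\sum_{k=1}^N\mathcal D_kO,\qquad
 H=\Omega\sum_{k=1}^N\sigma_k^X,\label{eq:master}\\
\mathcal D_kO&=\sum_{\tau=\pm}\Big(L_{k\tau}^\dagger OL_{k\tau}
 -\tfrac12\{L_{k\tau}^\dagger L_{k\tau},O\}\Big),
\end{align}
with $L_{k\pm}=\sigma_k^\pm(1+e^{\mp2\beta h_k})^{-1/2}$ and $\beta=1/T$. The
case $T=0$ is defined as a limit. In the configuration $\sigma$, neuron $k$
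flips at the rate $c_k(\sigma)=(1+e^{2\beta\sigma_kh_k})^{-1}\le1$.

The overlap with a target pattern $\xi$ is
$M=n^{-1}\sum_{j\le n}\xi_j\sigma_j^Z$. We write $M(t)$ for the outcome of
measuring it at time $t$. For one pattern and no auxiliary neurons, the
mean-field equations of Ref.~\cite{KK} are
\begin{align}
\dot M_Z&=-M_Z+2\Omega M_Y+\tanh(\beta M_Z^{x-1}),\\
\dot M_Y&=-2\Omega M_Z-\tfrac12M_Y .
\end{align}
Every fixed point satisfies $|M_Z|\le1/(1+8\Omega^2)$.

Without a field, an ideal memory would take an overlap $m$ to
$\bar m(t)=1-(1-m)e^{-t}$. For $0<\epsilon<m\le1$, we say that retrieval fails
at time $t$ on the event
\begin{equation}
\mathcal F_t=\{M(t)<\bar m(t)-\epsilon\}.
\end{equation}

\subsection{Time evolution of coherences}

The following identities hold for arbitrary rates $c_k$, by taking matrix
elements. If $O$ acts as the identity on neuron $k$, then
\begin{equation}
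[\mathcal D_kO]_{\sigma\sigma'}=-\tfrac12
\big(\sqrt{c_k(\sigma)}-\sqrt{c_k(\sigma')}\big)^2O_{\sigma\sigma'}.
\label{eq:deph}
\end{equation}
If $O$ is $\sigma_k^\pm$ times an operator on the other neurons, then
\begin{equation}
[\mathcal D_kO]_{\sigma\sigma'}=-\tfrac12
\big(c_k(\sigma)+c_k(\sigma')\big)O_{\sigma\sigma'}.
\label{eq:own}
\end{equation}
The term \eqref{eq:deph} is negligible in mean-field theory. We will make its
sum over $k$ large.

We analyze each construction through a simpler generator that nearly agrees
with it on a set of good configurations. Below, $c$ and $C$ denote positive
constants that may change from line to line.

\begin{lemma}\label{lem:compare}
Let $\mathcal L$ and $\mathcal L'$ have the same Hamiltonian and $O(N)$ jump
operators $L_a$, $L'_a$ of norm $O(\sqrt N)$. Let $\Pi$ be a projector that
commutes with every $L_a^\dagger L_a$ and $L_a'^\dagger L'_a$, and suppose that
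$\|(L_a-L'_a)\Pi\|\le\zeta$ for all $a$. Then the states evolved from a common
initial state satisfy
\[
\|\rho_t-\rho'_t\|_1\le CN^2\int_0^t
\Big(\zeta+\sqrt{\Tr(1-\Pi)\rho'_s}\Big)ds .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the difference of the generators acting on states. Its norm on
trace-class operators is $O(N^2)$. By Duhamel's formula and contractivity,
$\|\rho_t-\rho_t'\|_1\le\int_0^t\|\Delta\rho'_s\|_1ds$. Since
$L_a^\dagger L_a\Pi=(L_a\Pi)^\dagger L_a\Pi$, the dissipator applied to
$\Pi\rho\Pi$ involves $L_a$ only through $L_a\Pi$. Hence
$\|\Delta(\Pi\rho\Pi)\|_1\le CN^2\zeta$. Finally,
$\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\Tr(1-\Pi)\rho}$ by Cauchy--Schwarz.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Storage capacity in a strong field}

Fix $\delta\in(0,1]$ and an integer $\ell$ with $2\le\ell\le n^{1/3}$. Let $K$
be the largest integer with $K\equiv n\pmod2$ and $2K(2\ell+1)\le\delta n$. For
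large $n$ we have $K\ell\ge\delta n/6$.

We add $K(2\ell+1)$ \emph{inhibitory neurons} $u_k$. Each has a threshold
$\theta_k\in\{-\ell,\dots,\ell\}$, and each value is used $K$ times. Each $u_k$
is paired with a \emph{monitor neuron} $v_k$, so that $N\le(1+\delta)n$. The
total activity
\[
U=\frac12\Big(\sum_{j\le n}\sigma_j+\sum_ku_k\Big)
\]
is an integer. The energy is
\begin{align}
E=E_x&+\frac1N\Big(U^2-\sum_k\theta_ku_k\Big)\nonumber\\
&+\frac1{4N^2}\sum_kv_k\Big(U+\frac{u_k}2-\theta_k\Big).\label{eq:energy}
\end{align}
The added terms are quadratic and do not depend on the patterns.

The patterns are independent and uniform, and the target is $\xi=\xi^1$. The cue
is $\xi$ with a fixed set of at most $(1-m)n/2$ entries reversed. The initial
state is a computational basis state in which the memory neurons hold the cue
and the inhibitory neurons are set, as a function of the cue, so that $U=0$. If
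this is impossible they are set arbitrarily. The monitors are arbitrary.

\begin{theorem}\label{thm:capacity}
Fix an integer $x\ge2$, $\delta\in(0,1]$ and $0<\epsilon<m\le1$. There are
$c,C>0$ such that, for large $n$ and $2\le\ell\le n^{1/3}$, the network
\eqref{eq:energy} with
\[
p\le\frac{n^{x-1}}\ell,\qquad0\le\Omega\le\frac{\sqrt n}\ell,
\qquad0\le T\le n^{-3}
\]
and the initial state above satisfies, for every $t\ge0$,
\begin{equation}
\Pr(\mathcal F_t)\le(1+t)^2n^Ce^{-c\ell}.\label{eq:thm1}
\end{equation}
The probability is over the patterns and the measurement.
\end{theorem}

With $\ell=\lceil A\log n\rceil$ and $A$ large, the bound tends to zero for
times up to any fixed power of $n$. The load then has the order of the classical
error-free capacity~\cite{KH}, and the overlap relaxes to at least $1-\epsilon$
although $\Omega$ is of order $\sqrt n/\log n$.

The mechanism is as follows. The inhibitory neurons hold $U$ in the window
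$[-\ell,\ell]$. Inside it, each unit change of $U$ is detected by exactly $2K$
auxiliary neurons. The monitors make this number independent of the auxiliary
configuration, and they also keep the total spin small, which prevents the field
from driving $U$ out of the window.

The proof occupies the rest of this subsection. We may assume that $\ell$
exceeds any given constant, since otherwise \eqref{eq:thm1} is trivial for large
$C$.

\subsubsection{Comparison dynamics}

Define $\mathcal L'$ by the Hamiltonian $H$ and the flip rates
\begin{align}
\sigma_j:&\quad\one[\sigma_j\ne\xi_j],\nonumber\\
u_k:&\quad\one[u_k(U-\theta_k)>0],\label{eq:rates}\\
v_k:&\quad\one[v_k(U+u_k/2-\theta_k)>0].\nonumber
\end{align}
For each half-integer $a\in(\ell,N)$, we also include the diagonal jump
operators $\sqrt{K_a}\,\one[U>a]$ and $\sqrt{K_a}\,\one[U<-a]$, where
$K_{\ell+1/2}=K$ and $K_a=2K$ otherwise. Their counterparts in $\mathcal L$ are
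zero.

Put $\gamma=(m-\epsilon)^{x-1}/4$. Let $\Pi$ project on the configurations with
$|U|\le\ell$ and $\xi_jh_j^{\rm H}\ge2\gamma$ for all $j\le n$. The local fields
of \eqref{eq:energy} are as follows.
\begin{itemize}
\item On $u_k$, the field is $(\theta_k-U+u_k/2)/N$, of modulus at least
$1/(2N)$, plus a term of modulus at most $1/(8N)$.
\item On $v_k$, it is $(\theta_k-U-u_k/2)/(4N^2)$, of modulus at least
$1/(8N^2)$.
\item On $\sigma_j$, it differs from $h_j^{\rm H}$ by at most $(|U|+1)/N$, which
is below $\gamma$ on $\Pi$.
\end{itemize}
On $\Pi$, all fields therefore have the signs prescribed by \eqref{eq:rates},
and $\beta|h_k|\ge n/32$. The extra jump operators vanish on $\Pi$. Thus
Lemma~\ref{lem:compare} applies with $\zeta=e^{-n/32}$.

Write $\Pr'$ for probabilities under $\mathcal L'$. By the lemma and Jensen's
inequality, it suffices to bound both $\Pr'(\mathcal F_t)$ and the probability
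of lying outside $\Pi$ at time $t$ by $(1+t)^2n^Ce^{-c\ell}$.

\subsubsection{Time evolution of the memory neurons}

As functions of $U$, the rates of $u_k$ and $v_k$ are unit steps located at
$\theta_k+u_k/2$ and $\theta_k-u_k/2$. The pair therefore supplies one step at
each of $\theta_k\pm\frac12$, whatever its state. Counting the extra operators
with weight $K_a$, every half-integer in the range of $U$ carries exactly $2K$
steps.

Let $O$ act on the memory neurons. By \eqref{eq:deph}, the auxiliary and extra
jumps together contribute $-K|q|O_{\sigma\sigma'}$ to
$[\mathcal L'O]_{\sigma\sigma'}$, where
$q=\frac12\sum_{j\le n}(\sigma_j-\sigma'_j)$. In particular, the memory neurons
evolve autonomously.

For integers $|q|\le n$, we have
\begin{equation}
|q|=\sum_{d=1}^n\nu_d(1-\cos q\phi_d),\qquad
\nu_d=\frac1{n(1-\cos\phi_d)},\label{eq:fejer}
\end{equation}
with $\phi_d=(2d-1)\pi/n$. Indeed,
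$(1-\cos q\phi)/(1-\cos\phi)=\sum_{|l|<|q|}(|q|-|l|)e^{il\phi}$, and averaging
over the $\phi_d$ removes every $l\ne0$. The angles and weights are symmetric
under $\phi\mapsto-\phi$ modulo $2\pi$. Hence the dephasing is generated by
Poisson kicks: at rate $K\nu_d$, all memory neurons are rotated by $\phi_d$
about the $Z$ axis.

Conditional on the kicks, the memory neurons are in a product state. Let
$(w,y,z)$ be $\xi_j$ times the Bloch vector of neuron $j$. A kick rotates
$(w,y)$, and between kicks
\begin{equation}
\dot w=-\frac w2,\quad\dot y=-2\Omega z-\frac y2,\quad
\dot z=1-z+2\Omega y.\label{eq:bloch}
\end{equation}
Neither these rules nor the initial values involve the patterns. Therefore,
under $\mathcal L'$, \emph{the measured vector $(\xi_j\sigma_j)_{j\le n}$ is
independent of all the patterns}.

Now let $(w,y,z)$ denote the average over $j$, which obeys the same rules. Then
$z(t)\ge\bar m(t)+2\Omega I(t)$, where $\dot I=y-I$ and $I(0)=0$. Let
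$\mathcal G$ be the generator of the classical process $(w,y,z,I)$. By
\eqref{eq:fejer} with $q=1$, its kick part sends $y$ to $-Ky$. Put
\[
\bar\Omega=\frac{\sqrt n}\ell,\qquad r=\frac\epsilon{8\bar\Omega},
\qquad\lambda=\frac{Kr}4 .
\]
We use the perturbed test function~\cite{Kushner}
$V=e^{-\lambda I}(1-\lambda y/K)$, which lies between $\frac12e^{-\lambda I}$
and $\frac32e^{-\lambda I}$. The terms $\pm\lambda y$ cancel in $\mathcal GV$,
leaving
\[
\mathcal GV=\lambda IV+\frac\lambda K
\Big(\lambda y^2+2\Omega z+\frac y2\Big)e^{-\lambda I}.
\]
For large $\ell$, we have $Kr\ge\delta\epsilon\ell\bar\Omega/48\ge8\Omega+2$.
The last term is then at most $\lambda rV$, so
$\mathcal GV\le\lambda(r+I)V\le e^{\lambda r}$. It follows that
$\mathbb EV(t)\le1+te^{\lambda r}$ and
\[
\Pr{}'[I(t)\le-2r]\le2(1+t)e^{-Kr^2/4}.
\]
Here $Kr^2\ge c\ell$. Outside this event, $z(t)\ge\bar m(t)-\epsilon/2$.
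Hoeffding's inequality, conditional on the kicks, gives
\begin{equation}
\Pr{}'(\mathcal F_t)\le2(1+t)e^{-c\ell}+e^{-n\epsilon^2/8}.\label{eq:Fprime}
\end{equation}

\subsubsection{Crosstalk}

Condition on $\xi$ and on a measured vector $(\xi_j\sigma_j)_j$ with overlap at
least $m-\epsilon$. The other patterns are still independent and uniform. For
large $n$, the term $\mu=1$ of \eqref{eq:hebb} contributes at least $3\gamma$ to
$\xi_jh_j^{\rm H}$.

The remaining terms are $n^{1-x}$ times independent symmetric variables
$\pm f(a_\mu)$, where $a_\mu$ is a sum of $n-1$ independent signs. Their
variances are at most $Cn^{x-1}$. Each event $|a_\mu|>\sqrt{\ell n}$ has
probability at most $2e^{-\ell/2}$. After truncating there, Bernstein's
inequality bounds the probability that the crosstalk exceeds $\gamma$ in modulus
by
\[
2\exp\Big[-c\min\Big\{\frac{n^{x-1}}p,
\Big(\frac n\ell\Big)^{(x-1)/2}\Big\}\Big]\le2e^{-c\ell},
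\]
where we used $\ell^3\le n$. A union bound and \eqref{eq:Fprime} show that
$\xi_jh_j^{\rm H}\ge2\gamma$ for all $j$, except with probability
$(1+t)n^Ce^{-c\ell}$. It remains to confine $U$.

\subsubsection{Total spin}

From now on, fix patterns for which $|\sum_j\xi_j|\le K$ and the initial value
of $U$ is zero. By Hoeffding's inequality, this excludes a probability of at
most $4e^{-K^2/2n}\le4e^{-c\ell}$.

Let $\vec J$ be the total spin of the $N'$ memory and inhibitory neurons, and
write $Q=\vec J^{\,2}=J(J+1)$. Then $J_Z=U$, the operator $Q$ commutes with $H$
and $U$, and
\begin{equation}
Q=U^2+\frac{N'}2+\sum_{k\ne l}\sigma_k^+\sigma_l^-,\label{eq:Q}
\end{equation}
where the sum is over these $N'$ neurons. Let $\mathcal D'$ be the dissipative
part of $\mathcal L'$. From \eqref{eq:rates}, the drift $D=\mathcal D'U$ is
\[
D=-U+\frac12\sum_j\xi_j+\frac12\sum_k\sgn(\theta_k-U)
+\frac12\sum_{k:\theta_k=U}u_k,
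\]
with $\sgn0=0$. The third term equals $-KU$ for $|U|\le\ell$ and
$-K(\ell+\frac12)\sgn U$ otherwise. The second and fourth terms have modulus at
most $K/2$ each. For $U\ne0$, we obtain
\begin{equation}
D\sgn U\le-|U|-K\big(\min\{|U|,\ell\}-1\big).\label{eq:drift}
\end{equation}
Consequently, $\mathcal D'U^2\le2UD+N'\le-2U^2+N'$.

Next consider $\sigma_k^+\sigma_l^-$ in \eqref{eq:Q}. It connects configurations
with equal $U$, so only $k$, $l$ and their monitors contribute to its decay. By
\eqref{eq:own}, a memory neuron contributes the rate $\frac12$, and an
inhibitory neuron $u_k$ contributes $\frac12\one[U\ne\theta_k]$. By
\eqref{eq:deph}, its monitor contributes the missing $\frac12\one[U=\theta_k]$.
Hence $\mathcal D'(\sigma_k^+\sigma_l^-)=-\sigma_k^+\sigma_l^-$ exactly, and
\begin{equation}
\mathcal L'Q\le2N-Q.\label{eq:LQ}
\end{equation}

We now bound $W=e^{\kappa Q}$ for $0<\kappa\le1/(2N)$. Let $P_j$ be the spectral
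projector of $J$ for the eigenvalue $j$, and put $Q_j=j(j+1)$. The extra jump
operators commute with $J$. Each of the other $2N$ jump operators $L$ has norm
at most one. It is built from functions of $U$, operators on a monitor, and
operators on a single one of the $N'$ neurons. A one-qubit operator is a scalar
plus components of a vector operator, so $P_iLP_j=0$ unless $|i-j|\le1$.

Let $\mathcal D_L$ be the dissipator of $L$. The $(j,j')$ block of
$W^{-1/2}(\mathcal D_LW)W^{-1/2}$ is
\[
\sum_iP_jL^\dagger P_iLP_{j'}
\Big[e^{\kappa(Q_i-\frac{Q_j+Q_{j'}}2)}
-\cosh\frac{\kappa(Q_j-Q_{j'})}2\Big].
\]
For the terms that do not vanish, the bracket equals
\[
\kappa\Big(Q_i-\frac{Q_j+Q_{j'}}2\Big)+O\big(\kappa^2(j+1)(j'+1)\big).
\]
The first part gives the corresponding block of $\kappa\mathcal D_LQ$. The
remainder has only five nonzero block diagonals, so as an operator it is at most
$C\kappa^2(J+1)^2$. Summing over $L$ and using \eqref{eq:LQ},
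\[
W^{-1/2}(\mathcal L'W)W^{-1/2}\le\kappa(2N-Q)+C\kappa^2N(Q+1).
\]
Choose $\kappa=c_1/N$ with $c_1$ a small absolute constant. Then
$\mathcal L'W\le(3-\kappa Q/2)W\le C$.

By permutation symmetry, $J$ has the same law in every basis state with $U=0$.
It is therefore the law in the maximally mixed state of that sector. Counting
multiplicities gives
\[
\Pr[J\ge j]=\frac{\binom{N'}{N'/2-j}}{\binom{N'}{N'/2}}
\le(N'+1)e^{-2j^2/N'} .
\]
Thus $\langle W\rangle\le(N+1)^2$ initially. With $J_0=\sqrt{\ell n}$, Markov's
inequality at time $t$ yields
\begin{equation}
\Pr{}'[J>J_0]\le C(1+t)N^2e^{-c\ell}.\label{eq:Jtail}
\end{equation}

\subsubsection{Confinement of the activity}

Put $\alpha=\delta/100$, $g_i=e^{\alpha\min\{i,\ell\}}$ for $i\in\mathbb Z$, and
$\varphi(U)=\sum_{i<U}g_i$. In the sector of total spin $j$, the commutator
$i[H,\varphi(U)]$ connects only adjacent values $U$ and $U+1$, with norm at most
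$\Omega(j+1)g_U$. Therefore
\[
i[H,\varphi(U)]\le2\Omega(J+1)g_U .
\]
Since $0\le g_U-g_{U-1}\le\alpha g_U$, we also have
$\mathcal D'\varphi(U)\le(D+\alpha N)g_U$.

For $U\ge\ell/2$, Eq.~\eqref{eq:drift} gives $D\le-K\ell/4\le-\delta n/24$, and
so $D+\alpha N\le-\delta n/50$. For $J\le J_0$ and large $\ell$,
\[
2\Omega(J+1)\le4n/\sqrt\ell\le\delta n/50 .
\]
For $U<\ell/2$, we use $D\le N$ and $g_U\le e^{\alpha\ell/2}$. The resulting
bounds are functions of the commuting operators $J$ and $U$, and they add up to
\[
\mathcal L'\varphi(U)\le CN^2
\big(e^{\alpha\ell/2}+e^{\alpha\ell}\,\one[J>J_0]\big).
\]
We have $\varphi(0)\le1/\alpha$, and $\varphi(U)\ge e^{\alpha\ell}$ for
$U>\ell$. Integrating in time and using \eqref{eq:Jtail},
\[
\Pr{}'[U>\ell]\le(1+t)^2n^Ce^{-c\ell}.
\]
The same argument applies to $-U$. This completes the proof of
Theorem~\ref{thm:capacity}.\qed

\subsection{Lower bound on the retrieval error}

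The field alone reverses every neuron in the time $t_*=\pi/(2\Omega)$. We show
that no energy function can suppress this process beyond a definite limit.

\begin{theorem}\label{thm:lower}
For $0<m<1$ there are $\Omega_0$, $N_0$ and $C$, depending only on $m$, with the
following property. Let $\Omega\ge\Omega_0$, $N\ge N_0$ and $N/2\le n\le N$. For
every energy, temperature and pattern $\xi$:
\begin{itemize}
\item[(a)] some pure initial state supported on $\{M\ge m\}$ has
\[
\Pr[M(t_*)\le-m]\ge\tfrac14e^{-CN/\Omega};
\]
\item[(b)] every initial basis state with $M=1$ has
\[
\Pr[M(t_*)\le-m]\ge\tfrac14e^{-4N\Omega^{-2/3}}.
\]
\end{itemize}
\end{theorem}

The proof follows the amplitude for complete reversal without a jump. It may
vanish at $t_*$, but its leading Taylor coefficient at $t=0$ does not depend on
the energy. Analyticity then prevents it from being small on a whole segment of
complex times through $t_*$.

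\begin{proof}
Extend $\xi$ to a configuration of all $N$ neurons. In (b), use the initial
configuration. Put
\[
\Lambda=-iS-\frac R{2\Omega},\quad S=\sum_k\sigma_k^X,\quad
R=\sum_{k,\tau}L_{k\tau}^\dagger L_{k\tau}.
\]
The operator $R$ is diagonal, and $0\le R\le N$. Keeping only the term without
jumps in the Dyson expansion gives
\begin{equation}
\rho_{t_*}\ge e^{\pi\Lambda/2}\rho_0\,e^{\pi\Lambda^\dagger/2}.
\label{eq:nojump}
\end{equation}
Define
\[
B(z)=\frac{\langle-\xi|e^{z\Lambda}|\xi\rangle}{(-i\sin z)^N}.
\]
Reversing $N$ neurons requires $N$ factors of $S$, which can act in $N!$ orders.
The numerator is thus $(-iz)^N+O(z^{N+1})$. Hence $B$ is analytic for
$|\operatorname{Re}z|<\pi$, and $B(0)=1$.

For real $s$, the diagonal part of $is\Lambda=sS-isR/(2\Omega)$ is purely
imaginary. By the Lie product formula, the entries of $e^{is\Lambda}$ are
bounded in modulus by those of $e^{|s|S}$. The vectors
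\[
|\psi_s^+\rangle=e^{is\Lambda/2}|\xi\rangle,\qquad
\langle\psi_s^-|=\langle-\xi|e^{is\Lambda/2}
\]
are therefore dominated, entry by entry, by the product vectors
$e^{|s|S/2}|{\pm\xi}\rangle$. These have squared norm $\cosh^Ns$. After
normalization, they describe independent neurons with mean overlap
$\pm1/\cosh s$.

Let $\Pi_\pm=\one[\pm M\ge m]$. If $1/\cosh s\ge(1+m)/2$, Hoeffding's inequality
gives
\begin{equation}
\|(1-\Pi_\pm)\psi_s^\pm\|\le\eta\cosh^{N/2}s,\quad
\eta=e^{-N(1-m)^2/32}.\label{eq:tails}
\end{equation}

For $z=t+is$, the numerator of $B$ equals
$\langle\psi_s^-|e^{t\Lambda}|\psi_s^+\rangle$. Moreover,
$\|e^{t\Lambda}\|\le\max\{1,e^{-tN/2\Omega}\}$ and
$|\sin z|^2=\sin^2t+\sinh^2s$. It follows that $B$ is bounded on the strip
$|t|\le\pi/2$. On the edges of this strip, $|\sin z|=\cosh s$, so the growth of
the two vectors cancels exactly:
\[
|B(\tfrac\pi2+is)|\le1,\qquad
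|B(-\tfrac\pi2+is)|\le e^{\pi N/4\Omega}.
\]

A bounded analytic function on the closed strip satisfies the harmonic-measure
inequality~\cite{Ransford}
\[
\log|B(0)|\le\sum_\pm\int_{-\infty}^\infty
\frac{\log|B(\pm\frac\pi2+is)|}{2\pi\cosh s}\,ds .
\]
Each edge has weight $\frac12$. For $0<\vartheta<\pi/2$, the part of the right
edge with $1/\cosh s\ge\cos\vartheta$ has weight $\vartheta/\pi$. Since
$B(0)=1$, some $s$ in this part satisfies
\begin{equation}
|B(\tfrac\pi2+is)|\ge\exp\Big(-\frac{\pi^2N}{8\Omega\vartheta}\Big).
\label{eq:two}
\end{equation}

For (a), take $\cos\vartheta=(1+m)/2$. Inserting $\Pi_\pm$ and using
\eqref{eq:tails},
\[
|B(\tfrac\pi2+is)|\le\|\Pi_-e^{\pi\Lambda/2}\Pi_+\|+2\eta .
\]
For $\Omega_0$ and $N_0$ large, $2\eta$ is at most half of the right side of
\eqref{eq:two}. Choose a unit vector in the range of $\Pi_+$ that attains the
operator norm. Equation~\eqref{eq:nojump} gives (a), with
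$C=\pi^2/(4\vartheta)$.

For (b), take $\vartheta=\Omega^{-1/3}$ and write the numerator as
$\langle\psi^-_{2s}|e^{\pi\Lambda/2}|\xi\rangle$. For $\Omega_0$ large,
\eqref{eq:tails} applies at $2s$. Also,
$\cosh2s/\cosh^2s=1+\tanh^2s\le e^{\vartheta^2}$. Therefore
\[
|B(\tfrac\pi2+is)|\le e^{N\vartheta^2/2}
\big(\|\Pi_-e^{\pi\Lambda/2}\xi\|+\eta\big).
\]
Combining this with \eqref{eq:two},
\[
\|\Pi_-e^{\pi\Lambda/2}\xi\|\ge
e^{-(\pi^2/8+1/2)N\Omega^{-2/3}}-\eta .
\]
We absorb $\eta$ as before and square. Since $\pi^2/4+1<4$, this proves (b).
\end{proof}

\subsection{Networks with the optimal error exponent}

Higher-order interactions attain the exponent in Theorem~\ref{thm:lower}(a).
They can be added to any classical memory with a stable basin.

\begin{theorem}\label{thm:optimal}
Fix $\delta\in(0,1]$ and $0<\epsilon<m\le1$. There are $c,C>0$ such that the
following holds for $1\le\Omega\le c\sqrt n$ and $\gamma>0$. There is an energy
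$E_1$ of order at most $C\Omega^2$, on the memory neurons and at most $\delta n$
auxiliary neurons, with this property.

Let $E_0$ be any energy on the memory neurons, and let $\xi$ be any pattern such
that the fields of $E_0$ satisfy $\xi_jh_j\ge\gamma$ for all $j$ whenever
$M\ge m-\epsilon$. Then, for the energy $E_0+E_1$ at $T\le\gamma/n^2$, every
initial state supported on $\{M\ge m\}$ satisfies
\[
\Pr(\mathcal F_t)\le C(1+t)e^{-cn/\Omega}\qquad(t\ge0).
\]
\end{theorem}

The hypothesis holds for $E_x$ with one pattern and large $n$. If
$m-\epsilon>\frac12$, it also holds for the exponential energy
$-\sum_\mu\exp(\xi^\mu\cdot\sigma)$ with $e^{c'n}$ nearly orthogonal patterns and
$c'$ small. Indeed, the triangle inequality then shows that the target dominates
every field throughout its basin.

\subsubsection{Construction}

Put $r=\epsilon/(360\Omega)$. Let $K=2^d$ satisfy $32\le Kr^2<64$, and set
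$b=\lceil K/\delta\rceil$. For small $c$ we have $b\le n$. Divide the memory
neurons into $G=\lfloor n/b\rfloor$ blocks with sizes between $b$ and $2b$. Then
$\delta n/4\le GK\le\delta n$.

In each block $\mathcal B$, give the neurons nonzero labels
$\alpha_j\in\mathbb F_2^d$, as evenly as possible. Each label is carried by a
fraction of at most $3/K$ of the block. For each $k\in\mathbb F_2^d$, add a
monitor $v_{\mathcal B,k}$ and define
\[
\chi_{\mathcal B,k}=\prod_{j\in\mathcal B:\,k\cdot\alpha_j=1}\sigma_j,
\qquad
E_1=-\frac\gamma{2n}\sum_{\mathcal B,k}v_{\mathcal B,k}\chi_{\mathcal B,k}.
\]
The order of $E_1$ is at most $2b+1\le C\Omega^2$. It changes the field on a
memory neuron by at most $\gamma/2$.

Define $\mathcal L'$ by $H$ and the rates $\one[\sigma_j\ne\xi_j]$ and
$\one[v_{\mathcal B,k}\ne\chi_{\mathcal B,k}]$. Lemma~\ref{lem:compare} applies
with $\Pi=\one[M\ge m-\epsilon]$ and $\zeta=e^{-n/2}$. The complement of $\Pi$
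at time $t$ is contained in $\mathcal F_t$, and $n/\Omega\ge\sqrt n$ absorbs
polynomial prefactors. It is therefore enough to prove
\begin{equation}
\Pr{}'(\mathcal F_t)\le Ce^{-cn/\Omega}\qquad\text{for all }t\ge0.
\label{eq:goal}
\end{equation}

By \eqref{eq:deph}, a monitor acts on memory observables as
$O\mapsto\frac14(\chi O\chi-O)$. Thus each block is kicked independently at rate
$K/4$ by $\chi_{\mathcal B,k}$, with $k$ uniform. Conditional on the kicks, the
memory evolves by a product of one-qubit channels. Each Bloch vector obeys
\eqref{eq:bloch}, and a kick multiplies $y_j$ by $(-1)^{k\cdot\alpha_j}$. With
$\dot I_j=y_j-I_j$ and $I_j(0)=0$, we have
\begin{equation}
z_j(t)=1-(1-z_j(0))e^{-t}+2\Omega I_j(t).\label{eq:zI}
\end{equation}

\subsubsection{Time evolution of one block}

Fix initial Bloch vectors in a block. For vectors indexed by the block, use the
inner product $\langle y,y'\rangle=|\mathcal B|^{-1}\sum_jy_jy'_j$. Then
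$\|y\|\le1$ and $\|I\|\le1$. Put $\lambda=K/8$ and
\[
\Psi=\sqrt{r^2+\|I\|^2},\quad a=\frac{\langle I,y\rangle}\Psi,\quad
V=\frac{e^{\lambda\Psi}}{1-a/2}.
\]
Note that $|a|\le1$. Between kicks,
\[
\dot\Psi=a-\frac{\|I\|^2}\Psi\le a+r-\Psi,\qquad
|\dot a|\le\frac2r+3\Omega\le\frac3r .
\]

Let $a_k$ be the value of $a$ after kick $k$. Since the labels are nonzero,
$\mathbb E_ka_k=0$. Orthogonality of characters and Cauchy--Schwarz give
\[
\mathbb E_ka_k^2=\sum_\alpha
\Big(\frac1{|\mathcal B|}\sum_{j:\alpha_j=\alpha}\frac{I_jy_j}\Psi\Big)^2
\le\frac3K .
\]
Using $(1-a_k/2)^{-1}\le1+a_k/2+a_k^2/2$, the kicks contribute at most
$(-\lambda a+1)V$ to the classical generator $\mathcal GV$. Because
$\lambda r\ge4/r$,
\begin{align*}
\mathcal GV&\le\Big[\lambda(r-\Psi)+\frac3r+1\Big]V
\le\lambda(2r-\Psi)V\\
&\le\lambda r\big(4e^{3\lambda r}-V\big).
\end{align*}
For the last inequality, treat $\Psi\ge3r$ and $r\le\Psi<3r$ separately, using
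$V\le2e^{3\lambda r}$ in the second case.

As $V(0)=e^{\lambda r}$, we obtain $\mathbb EV(t)\le4e^{3\lambda r}$ for all
$t$. Hence
$\mathbb Ee^{\lambda\|I\|}\le6e^{3\lambda r}\le e^{4\lambda r}$. The blocks are
independent, so $\sum_{\mathcal B}\|I_{\mathcal B}\|\le5rG$ except with
probability $e^{-\lambda rG}$. Since every block has at most $2b$ neurons,
\begin{equation}
\Pr{}'\Big[\sum_j|I_j(t)|>10rn\Big]\le e^{-\lambda rG}\le e^{-cn/\Omega}.
\label{eq:Isum}
\end{equation}

\subsubsection{Arbitrary quantum cues}

For given kicks, $I_j$ is affine in $(y_j(0),z_j(0))$. Let $I_j^0$, $I_j^Y$ and
$I_j^Z$ be its values for the initial data $(0,0)$, $(1,0)$ and $(0,1)$. Put
\[
\Delta_j=3\Omega\big(|I_j^0|+|I_j^Y|+|I_j^Z|\big).
\]
Then $\Omega|I_j|\le\Delta_j$ for every one-qubit initial state. By
\eqref{eq:Isum}, we have $\sum_j\Delta_j\le90\Omega rn=\epsilon n/4$ except with
probability $3e^{-cn/\Omega}$. Fix kicks for which this bound holds.

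Let $e_j=(1-\xi_j\sigma_j^Z)/2$ be the error projector of neuron $j$.
Equation~\eqref{eq:zI} shows that its Heisenberg evolution obeys the operator
inequality $e_j(t)\le e^{-t}e_j+\Delta_j$. Tensor products preserve inequalities
between positive operators. For $\kappa>0$, the evolution of
$\exp(\kappa\sum_je_j)$ is therefore
\[
\bigotimes_j\big[1+(e^\kappa-1)e_j(t)\big]\le
\exp\Big[(e^\kappa-1)\sum_j(e^{-t}e_j+\Delta_j)\Big].
\]
On the support of the initial state, the last sum is at most
\[
\bar d=\frac{(1-m)n}2e^{-t}+\frac{\epsilon n}4\le n .
\]
The event $\mathcal F_t$ requires more than $\bar d+\epsilon n/4$ errors.
Markov's inequality with $\kappa=\epsilon/8$ bounds its conditional probability
by $\exp(\kappa^2n-\kappa\epsilon n/4)=e^{-\epsilon^2n/64}$. This proves
\eqref{eq:goal} and Theorem~\ref{thm:optimal}.\qed

\begin{corollary}
Fix $0<m<1$ and $\delta\in(0,1]$. Let $P_{\rm err}$ be the supremum of
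$\Pr[M(t)\le0]$ over $t\le1$ and over initial states supported on $\{M\ge m\}$.
For large $n$ and $\Omega_0\le\Omega\le c\sqrt n$,
\[
e^{-Cn/\Omega}\le\inf P_{\rm err}\le e^{-cn/\Omega},
\]
where the infimum is over all temperatures and all energies with at most
$\delta n$ auxiliary neurons.
\end{corollary}

\begin{proof}
Take $\Omega_0\ge\pi/2$, so that $t_*\le1$, and apply
Theorem~\ref{thm:lower}(a). For the upper bound, apply Theorem~\ref{thm:optimal}
with $\epsilon=m/2$ and the one-pattern Hebbian energy.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The bound $1/(1+8\Omega^2)$ is not a limit of the open quantum Hopfield master
equation. At low temperature, a quadratic inhibitory term lets a Hebbian network
of any order retrieve at a load of order $N^{x-1}/\log N$ in fields up to order
$\sqrt N/\log N$. The limit that holds for every energy is a worst-case error of
$e^{-O(N/\Omega)}$, and its exponent has the optimal order for large $\Omega$ up
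to $c\sqrt N$.

Both constructions modify the energy and use temperatures that vanish with $N$.
They do not contradict the mean-field theorem of Ref.~\cite{Fiorelli}, and they
do not determine the capacity of the unmodified network of Ref.~\cite{KK}.

Two gaps remain. Theorem~\ref{thm:lower} forces an error of constant probability
only when $\Omega$ is of order $N$ or larger, so retrieval for
$\sqrt N\ll\Omega\ll N$ is undecided. In addition, the cue in
Theorem~\ref{thm:lower}(a) may be entangled. For classical cues, our bounds
place the optimal exponent between the orders $N/\Omega$ and $N/\Omega^{2/3}$,
and we do not know its true order.

\end{document}
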